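# Reachability of Communicating Timed Processes with Bounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability for timed automata communicating over unbounded FIFO channels is decidable on every polyforest without emptiness tests, provided that all processes measure time at the same rate. We determine how far this assumption can be relaxed. Each process drives all its clocks from one oscillator, whose rate varies in a fixed closed interval with positive rational bounds. Under acceptance with zero clocks, which can force simultaneous termination, reachability is undecidable on the pipeline $p\to q\to r$ as soon as $q$ drifts, however slightly. We classify all topologies and all such rate intervals, with or without emptiness tests. When every process drifts, the decidable topologies are exactly the test-free polyforests with no directed path of two channels. When acceptance ignores clock values, two is replaced by three.

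## 1 Introduction

*Communicating automata* are finite-state processes connected by unbounded FIFO channels [6]. Their reachability problem is decidable precisely when the communication topology is a polyforest [15,12]. Following Krcál and Yi [11], Clemente, Herbreteau, Stainer, and Sutre [8] considered processes that are timed automata. They proved that, without emptiness tests, the decidable topologies are still the polyforests. They also conjectured that each component can afford one testable channel, which follows from later work of Clemente [7].

These results assume that physically separate processes have identical clock rates. In distributed computing, one usually assumes only that the oscillator of each process stays within a known tolerance of real time. We show that an arbitrarily small tolerance, at a single process, can invalidate the decidability theorem of [8], and we identify exactly when it does.

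A process is *exact* if its rate is constant, and *drifting* otherwise. It is a *relay* if it has both an incoming and an outgoing channel. A topology is *tame* if it is a polyforest, each component has at most one testable channel, and both ends of every testable channel are exact. Rate bounds are rational throughout.

*Reachability: One drifting relay.* With the acceptance condition of [8,7] (final locations, empty channels, zero clocks), reachability is decidable if, and only if, the topology is tame and no relay drifts (Theorem 2). In particular, the test-free pipeline $p\to q\to r$ is undecidable when only $q$ drifts.

A one-way channel gives only inequalities between dates, but a fast sender and a slow receiver can squeeze them into equalities. Drift then lets the relay slide its own time scale against real time. It can thereby lay off an unknown small length any number of times, which suffices to count.

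*Location reachability: Two drifting relays.* If acceptance ignores clock values, the frontier is different. The problem is decidable if, and only if, the topology is tame and no drifting relay influences another (Theorem 3). Here influence travels forwards along channels, and in both directions along testable ones. For exact processes the two problems have the same frontier.

*Related work.* The closest results are [8] and its extensions to messages that carry clocks [1,7]. All assume a common rate. Our decidability proofs are topology-preserving reductions to [8,7], and they reuse the tick instrumentation and the rescheduling idea of [8].

One local time per process is the model of Akshay et al. [2]. They study networks without channels, and obtain regular behavior when rates are unconstrained and chosen existentially. Two different rates cause undecidability in a single automaton that can compare its clocks [3], whereas clocks that drift independently of one another fall into the decidable class of initialized rectangular automata [9]. Neither result settles our problem. The clocks of one process drift together, and no process can read the clocks of another.

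Our lower bounds borrow three techniques: storing a number in a periodically reset clock (see [9]), encoding counters by multiples of an unknown small parameter [13], and enclosing a value between two approximations [10].

*Outline.* Sec. 2 defines the model. Sec. 3 treats reachability and Sec. 4 location reachability. Sec. 5 concludes. Proofs omitted from the text are in the appendix.

## 2 Communicating Timed Processes with Drift

We use timed automata [4] with internal actions and without location invariants. Guards compare clocks with non-negative rational constants. A run is *accepting* if it leads from an initial to a final location, with all clocks zero at both ends. Its *behavior* is the pair $(w,S)$, where $w$ is its timed word of non-internal actions and $S$ is its duration.

A *topology* $\mathcal T=\langle P,C,E,\kappa\rangle$ consists of a finite set $P$ of processes, channels $C\subseteq P\times P$, testable channels $E\subseteq C$, and a rational $\kappa_p\ge 1$ for each $p\in P$. Process $p$ is exact if $\kappa_p=1$, and drifting otherwise. A process that is not a relay is a *source* if it has no incoming channel, and a *sink* otherwise. The topology is a *polyforest* if its underlying undirected multigraph is acyclic, and *test-free* if $E=\emptyset$.

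**Definition 1.** *A* system *over $\mathcal T$ has one timed automaton $\mathcal B_p$ per process, with private clocks. Its non-internal actions are sends $c!m$ on outgoing channels, receives $c?m$ on incoming channels, and emptiness tests $c{==}\varepsilon$ on incoming testable channels. Messages range over a finite set. Actions are instantaneous and interleaved, and channels are unbounded FIFO queues, initially empty. During a real delay $d$, each process $p$ advances all its clocks by one amount $d_p$, chosen so that*
$$d_p\le d\le \kappa_p d_p .$$

The model of [8] is the case where all $\kappa_p=1$. A rate interval $[a,b]$ corresponds to $\kappa_p=b/a$, after dividing the constants of $p$ by $b$. Multiplying all constants of a system by one positive factor merely rescales its runs, so we may assume integer constants when convenient.

The *reachability problem* asks for a *run*, that is, an execution from initial locations and zero clocks to final locations, empty channels, and zero clocks. The *location reachability problem* drops the last requirement.

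The second problem reduces to the first. Give each automaton a new unique final location, entered from the old ones by an internal rule that resets all clocks. The resulting automata are *patient*: if $(w,S)$ is a behavior, then so is $(w,S')$ for all $S'\ge S$.

*Time maps.* A *time map* for $p$ is a bijection $f_p:[0,S_p]\to[0,T]$ such that
$$s'-s\le f_p(s')-f_p(s)\le\kappa_p(s'-s)\qquad(s\le s').$$
It converts local dates into real dates.

**Lemma 1.** *Let $\mathcal T$ be a polyforest. Choose for each process a behavior $(w_p,S_p)$ and a time map $f_p$, with a common real duration $T$. The timed words $f_p(w_p)$ are the projections of a run if, and only if, every channel satisfies the following conditions, in real dates.*

- (C1) *The sequences of sent and received messages are equal.*
- (C2) *The $k$-th send is no later than the $k$-th receive.*
- (C3) *A test made after exactly $k$ receives is no later than the $(k+1)$-th send, if there is one.*

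*Every run arises in this way.*

We rely on the following known result. Its test-free case is [8, Theorem 5], and Appendix A.2 derives the general case from [7].

**Theorem 1 ([8,7]).** *Reachability is decidable on tame topologies in which all processes are exact.*

*Warps and grids.* A *warp* is an increasing bijection $\varphi$ of $\mathbb R$ with $\varphi(0)=0$ and $\varphi(t+1)=\varphi(t)+1$. It preserves the sign of $t-t'-k$ for every integer $k$. Hence the behaviors of an automaton with integer constants are closed under warps. This is a standard fact (see [5]), of which the Rescheduling Lemma of [8] is an instance.

Let $J$ be a closed interval with positive rational endpoints. A *$J$-grid* for $(w,S)$ is a sequence $0=g_0<\dots<g_n=S$ whose steps lie in $J$. Its *slots* are $\{g_0\},(g_0,g_1),\{g_1\},\dots,\{g_n\}$. The *slot word* lists the actions of $w$, with a letter $\tau$ at each passage from one slot to the next.

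**Lemma 2 (Regridding Lemma).** *Given $\mathcal B$, $J$ and $J'$, one can construct a timed automaton $\mathcal B[J,J']$ with the following behaviors: all pairs $(w,S)$ whose slot word for some $J'$-grid equals the slot word of some behavior of $\mathcal B$ for some $J$-grid.*

## 3 Decidability of reachability

We first eliminate drifting sources and sinks that have no testable channel. We then show that every other drifting process can simulate a two-counter automaton.

*From drifting sources and sinks to exact processes.* Acting earlier never harms such a source, and acting later never harms such a sink. The obstacle is that all processes must finish at the same real date, so the fractional parts of their local durations matter. The next lemma removes this obstacle.

**Lemma 3.** *Let $\mathcal T$ be tame, with no drifting relay. One can compute an integer $N\ge1$ with the following property. If a system over $\mathcal T$ with integer constants has a run, then it has one in which $S_p\in\frac1N\mathbb Z$ for every drifting $p$.*

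**Proposition 1.** *Reachability is decidable on tame topologies with no drifting relay.*

*Proof.* Make the constants integers and multiply them by $N$. It now suffices to look for runs in which $S_p$ is an integer for every drifting $p$. Replace each such process by an exact process running $\mathcal B_p[\{1\},[1,\kappa_p]]$. By Theorem 1, it is enough to show that the two systems are equivalent.

A run of the original system with integer $S_p$ gives a run of the new one, through the grids $g_k=f_p(k)$.

Conversely, take a run of the new system. For each replaced $p$ we obtain a $[1,\kappa_p]$-grid $(g_k)$, and a behavior of $\mathcal B_p$ that has the same slot word on the unit grid. Interpolating $f_p(k)=g_k$ affinely gives a time map, under which every action stays in its slot.

If $p$ is a source, warp its local behavior so that all non-zero fractional parts are very close to $0$. Then no action of $p$ is later than in the given run. If $p$ is a sink, move them close to $1$, so that no action is earlier. No channel at $p$ is testable, so (C1)–(C3) are preserved. ∎

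*From counter automata to drifting processes.* Fix a two-counter automaton $\mathcal M$, each of whose rules increments, decrements, or zero-tests one counter. A *control path* is a sequence of consecutive rules from the initial to the final location. It is *valid* if, starting from zero, no counter becomes negative and every zero test succeeds. The existence of a valid path is undecidable [14].

All our simulations use the following ingredients. Processes that are not mentioned have no clocks and accept without acting.

*Registers.* A process keeps a clock $t$ that it resets at every integer local date. It stores a number $x\in[0,1)$ in a clock that it resets at the dates in $\mathbb N+x$. To enforce this, each such clock is reset when it equals $1$, and every rule requires all of them to be at most $1$.

By counting resets of $t$ in its finite control, the process can act at a prescribed date $k+x$. It waits for the right count and checks that $t<1$ and that the clock of $x$ is zero. At an integer date it can test whether $x=0$. It *guesses* a new value of $x$ by resetting the clock at an arbitrary moment of a unit interval $[k,k+1)$. The guard $t>0$ makes the guess positive.

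*Rounds and measurements.* Choose an integer $L$ such that every $L_p=L/\kappa_p$ is an integer at least $2$, and $L_p\le L-2$ for drifting $p$. Put $h=L-1$.

Messages are *beats* and *probes*. They are named after their position in the protocol, so (C1) forces the participants to agree on its progress. Beats cut the behavior of a process into *rounds*, the first of which starts at date $0$.

Let $y,z$ be register values or $0$. A drifting process *measures the arc* $(y,z)$, starting at an integer local date $k$, by handling four messages in the following order and at the following local dates.

| | beat | probe | beat | beat |
|---|---|---|---|---|
| forward | $k+h+y$ | $k+h+z$ | $k+h+L+y$ | $k+2h+L$ |
| backward | $k+h+z$ | $k+h+L+y$ | $k+h+L+z$ | $k+2h+L$ |

Any guesses are made in $[k,k+1)$. The order of the messages forces $y\le z$, and we call $z-y$ the *length* of the arc.

The three rounds have local lengths in $[L-2,L]$, so each can be given real length $L$. The middle round has local length $L$. If its real length is also $L$, the time map has slope $1$ on it. The probe is then at real distance $z-y$ from the start of that round (forward), or from its end (backward).

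*The simulator.* A drifting process $q$ follows a control path of $\mathcal M$ using registers $x_1,x_2$, initially $0$, and a spare register $y$.

- To increment counter $i$, it guesses $y$, measures $(x_i,y)$, and swaps the roles of $x_i$ and $y$.
- To decrement counter $i$, it does the same with the arc $(y,x_i)$.
- To test counter $i$, it checks $x_i=0$.

**Lemma 4.** *If $q$ completes a control path and all these arcs have the same length $\lambda>0$, then the path is valid. Conversely, $q$ can complete any valid path with all arcs of length $\lambda$, for every sufficiently small $\lambda>0$.*

*Proof.* By induction, $x_i$ is $\lambda$ times the value of counter $i$. For a valid path with $\ell$ rules, any $\lambda<1/(\ell+1)$ keeps the registers in $[0,1)$. ∎

It remains to make the other processes force equal lengths.

*Testable channels.* A testable channel provides a rendezvous, which makes this easy.

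**Proposition 2.** *If $\mathcal T$ is not tame, then location reachability, and hence reachability, is undecidable.*

*Proof.* If $\mathcal T$ is not a polyforest, this holds without clocks [15,12]. So let $\mathcal T$ be a polyforest.

Suppose that a testable channel, oriented either way, joins a drifting process $q$ to a process $p$. Let its receiver precede every receive by an emptiness test at the same date. Then (C2) and (C3) say exactly that both ends handle each message at the same real date.

Process $q$ runs the simulator with forward measurements. Process $p$ guesses $\sigma\in(0,1)$ in its first time unit. It repeats triples of rounds of local length $L_p$, handling the probe at local offset $\sigma$ in the middle round.

A middle round has real length at least $L$ because of $q$, and at most $\kappa_pL_p=L$ because of $p$. So the two time maps have slopes $1$ and $\kappa_p$ on it, and every arc has length $\kappa_p\sigma$. Conversely, a valid path is realized by taking $\sigma$ small and giving all rounds real length $L$. Lemma 4 concludes this case.

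The remaining case is that of two testable channels with exact ends in one component. It adapts the argument of [8] and is in Appendix B.2. ∎

*Drifting relays.* Without tests, we obtain equal dates by squeezing.

**Lemma 5 (Pinning Lemma).** *Suppose that beats travel from $p$ to $r$ along a sequence of processes, and that the real date of each beat does not decrease along the way.*

1. *Suppose that each of the first $j$ rounds has local length $L$ at $p$ and $L_r$ at $r$. Then each of them occupies the same real interval, of length $L$, at all processes of the sequence. On these rounds, $f_p$ has slope $1$ and $f_r$ has slope $\kappa_r$.*
2. *Suppose that $p$ and $r$ handle their last beat at real date $T$, and that each of the last $j$ rounds has local length $L_p$ at $p$ and $L$ at $r$. Then the same holds for these rounds, with slopes $\kappa_p$ and $1$.*

*Proof.* In the first case, for $i\le j$, the $i$-th beat leaves $p$ no earlier than $iL$ and reaches $r$ no later than $i\kappa_rL_r=iL$. In the second case, the beat that precedes the last $i$ rounds leaves $p$ no earlier than $T-i\kappa_pL_p=T-iL$ and reaches $r$ no later than $T-iL$. All these inequalities are therefore equalities. A time map that attains one of its two bounds over an interval is affine on that interval. ∎

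**Proposition 3.** *If a polyforest has a drifting relay, then reachability is undecidable, even for systems that make no emptiness test.*

*Proof.* Let $p\to q\to r$ be channels with $q$ drifting. Write $\kappa_p\kappa_r=n/m$ with positive integers $m,n$. In their first time unit, $p$ guesses $\sigma\in(0,1)$ and $r$ guesses $\sigma'\in(0,1)$. Every beat is sent by $p$, received and re-sent at one date by $q$, and received by $r$. There are three phases.

*Simulation.* Process $q$ runs the simulator with forward measurements. Rounds have local length $L$ at $p$ and $L_r$ at $r$. In each middle round, $p$ sends the probe at local offset $\sigma$, $q$ receives and re-sends it, and $r$ receives it at local offset $\sigma'$. By Lemma 5(1) and (C2), the length $\lambda$ of every arc measured in this phase satisfies
$$\sigma\le\lambda\le\kappa_r\sigma'. \tag{1}$$

*Transition.* One round has local lengths $L+\sigma$, $L$, and $L_r+\sigma'$ at $p$, $q$, and $r$, respectively.

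*Calibration.* There are $3(m+n)$ further rounds, of local length $L_p$ at $p$ and $L$ at $r$. Process $q$ guesses $z\in[0,1)$ and makes $m+n$ backward measurements.

- The first $m$ arcs form a guessed subdivision of $[0,z]$. For each of them, $q$ receives the probe from $p$, which sends it $\sigma$ local units before the end of the middle round.
- The last $n$ arcs form another guessed subdivision of $[0,z]$. For each of them, $q$ sends the probe to $r$, which receives it $\sigma'$ local units before the end of the middle round.

In this phase, $p$ and $r$ handle beats at local dates in $\mathbb N+\sigma$ and $\mathbb N+\sigma'$, and probes at integer dates. One register each therefore suffices. On its last beat, each of the three processes resets all its clocks and enters its only final location, which has no outgoing rule.

Acceptance with zero clocks places the last beat at real date $T$, so Lemma 5(2) applies. By (C2), each of the first $m$ arcs has length at most $\kappa_p\sigma$, and each of the last $n$ has length at least $\sigma'$. Hence
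$$n\sigma'\le z\le m\kappa_p\sigma,$$
which gives $\kappa_r\sigma'\le\sigma$. By (1), every arc of the simulation has length $\sigma$. By Lemma 4, the control path is valid.

Conversely, take a valid path and a small $\lambda>0$. Set $\sigma=\lambda$, $\sigma'=\lambda/\kappa_r$, and $z=m\kappa_p\sigma=n\sigma'<1$, and use equal subdivisions. Give the transition round real length $L+\lambda$ and all other rounds real length $L$, with time maps affine on each round. In the transition round, the slopes at $p$ and $r$ are $1$ and $\kappa_r$. The slope at $q$ is $(L+\lambda)/L\le L/(L-2)\le\kappa_q$. Every message is received at the real date at which it is sent, so Lemma 1 gives a run. ∎

Propositions 1–3 yield the first characterization.

**Theorem 2 (Reachability).** *Reachability for systems over $\mathcal T$ is decidable if, and only if, $\mathcal T$ is tame and has no drifting relay.*

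*Remark 1.* Proposition 3 uses four clocks at $q$ and two at each of $p$ and $r$. Only $q$ depends on $\mathcal M$.

*Remark 2.* The construction runs $q$ at exactly its maximal rate. When $p$ and $r$ are exact, this can be avoided. Appendix B.3 shows that reachability stays undecidable if the rate bounds of $q$ are strict.

## 4 Decidability of location reachability

The calibration phase depends on simultaneous termination. Without it, a drifting relay can be eliminated unless it interacts with a second one.

We say that $u$ *influences* $q$ if there is a non-empty walk from $u$ to $q$ that crosses non-testable channels forwards, and testable channels in either direction. In a tame topology no drifting process influences itself, because the walk would cross one of its channels in both directions.

*From drifting relays to exact processes.* We move everything downstream of the drifting relays to the end of each time unit, and the other exact processes to its beginning. Only the slot words of the relays then matter.

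**Proposition 4.** *Location reachability is decidable on tame topologies in which no drifting relay influences another.*

*Proof.* We consider reachability for patient automata. In a run, replace the time map of each drifting source by $s\mapsto s$, and that of each drifting sink $p$ by $s\mapsto\kappa_ps$. This advances sends and postpones receives on non-testable channels. By patience, all behaviors can then be prolonged to a common real duration. So we may declare these processes exact, after multiplying the constants of each such sink $p$ by $\kappa_p$.

Now scale to integer constants. Let $D$ be the set of drifting relays, which we may assume non-empty. Let $W$ be the set of processes influenced by a member of $D$, and let $U=P\setminus(D\cup W)$. By assumption, $D\cap W=\emptyset$. Every channel leaving a process of $D\cup W$ ends in $W$. Every testable channel lies within $U$ or within $W$.

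Replace each $q\in D$ by an exact process running $\mathcal B_q[[1/\kappa_q,1],\{1\}]$. By Theorem 1, it is enough to show that the two systems are equivalent.

A run of the original system can be prolonged to an integer duration. It then gives a run of the new system, through the local grids $g_k=f_q^{-1}(k)$.

Conversely, take a run of the new system. Its duration is an integer. For each $q\in D$ we obtain a behavior of $\mathcal B_q$ with the same slot word on some $[1/\kappa_q,1]$-grid $(g_k)$. Interpolating $f_q(g_k)=k$ gives a time map that keeps every action in its slot of the real unit grid.

Choose $\delta\in(0,1/2)$ such that all non-integer real dates now used by $D$ have fractional part in $(\delta,1-\delta)$. Apply one warp to all of $U$, moving its non-zero fractional parts into $(0,\delta)$. Apply one warp to all of $W$, moving them into $(1-\delta,1)$. Slots and the total duration do not change.

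Channels within $U$ or within $W$ still satisfy (C1)–(C3). Every other channel is non-testable and goes from $U$ to $D$, from $U$ to $W$, or from $D$ to $W$. On it, (C2) could fail only for a send and a receive in the same open slot. There the choice of $\delta$ puts the send first. ∎

*From counter automata to two relays.* A second drifting relay can hold the unit of measurement and compare it with an arc from both ends.

**Proposition 5.** *If $\mathcal T$ is tame and a drifting relay $u$ influences another drifting relay $q$, then location reachability is undecidable.*

*Proof.* Take a shortest walk witnessing the influence. Its first and last channels are not testable, so they are crossed forwards. Since $u$ and $q$ are relays in a polyforest, there are channels $p\to u$ and $q\to r$, with $p$ and $r$ distinct and off the walk.

The interior processes of the walk have no clocks and just pass messages on. Suppose that the walk goes from $x$ to $y$ against a testable channel $c=(y,x)$. To pass on a message $a$, process $x$ executes $c{==}\varepsilon$ and then $c?a$. Process $y$ guesses $a$, executes $c!a$, and then passes $a$ on. By (C1) the guess is right, and by (C3) the send of $y$ is no earlier than the test of $x$. Thus the walk acts as a channel from $u$ to $q$: dates do not decrease along it, and equal dates are possible.

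Beats travel from $p$ to $r$, with rounds of local length $L$ at $p$ and $L_r$ at $r$. Probes travel from $u$ to $q$. Process $u$ guesses $\sigma\in(0,1)$ and repeatedly measures $(0,\sigma)$, alternately forward and backward. Process $q$ runs the simulator and measures each arc twice, first forward and then backward.

By Lemma 5(1), all participants share the same rounds, of real length $L$. For an arc of length $\lambda$, the forward probe gives $\sigma\le\lambda$ and the backward probe gives $L-\sigma\le L-\lambda$. Hence $\lambda=\sigma$. Conversely, a valid path is realized with a small $\sigma$, rounds of real length $L$, and no message delays. Lemma 4 concludes. ∎

Propositions 2, 4 and 5 yield the second characterization.

**Theorem 3 (Location reachability).** *Location reachability for systems over $\mathcal T$ is decidable if, and only if, $\mathcal T$ is tame and no drifting relay influences another.*

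**Corollary 1.** *Suppose that every process of $\mathcal T$ drifts. Reachability is decidable if, and only if, $\mathcal T$ is a test-free polyforest with no directed path of two channels. Location reachability is decidable if, and only if, $\mathcal T$ is a test-free polyforest with no directed path of three channels.*

*Remark 3.* Dense time is essential. Consider a finite automaton that acts only at its own ticks, which are between $1$ and $\kappa_p$ real units apart. This is an exact timed automaton with one clock, so systems of such automata remain decidable on all test-free polyforests. Consequently, the topology-preserving reduction from dense to discrete time [8, Theorem 4] has no computable analogue under drift.

## 5 Conclusions and future work

For closed rational rate intervals, we have determined where the decidability results for communicating timed automata survive drift. The answer depends on which processes drift, but not on how much. It also depends on whether simultaneous termination can be enforced.

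We have not determined the least number of clocks needed for undecidability. We also leave open the classification for open rate intervals. Appendix B.3 settles one case, but the Pinning Lemma is not available in general.

## References

1. P. A. Abdulla, M. F. Atig, and S. Krishna. Communicating timed processes with perfect timed channels. arXiv:1708.05063, 2017.
2. S. Akshay, B. Bollig, P. Gastin, M. Mukund, and K. Narayan Kumar. Distributed timed automata with independently evolving clocks. In *CONCUR*, LNCS 5201, pages 82–97, 2008.
3. R. Alur, C. Courcoubetis, N. Halbwachs, T. A. Henzinger, P.-H. Ho, X. Nicollin, A. Olivero, J. Sifakis, and S. Yovine. The algorithmic analysis of hybrid systems. *TCS*, 138(1):3–34, 1995.
4. R. Alur and D. Dill. A theory of timed automata. *TCS*, 126(2):183–235, 1994.
5. M. Bojańczyk and S. Lasota. A machine-independent characterization of timed languages. In *ICALP*, 2012.
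6. D. Brand and P. Zafiropulo. On communicating finite-state machines. *J. ACM*, 30(2):323–342, 1983.
7. L. Clemente. Decidability of timed communicating automata. arXiv:1804.07815, 2018.
8. L. Clemente, F. Herbreteau, A. Stainer, and G. Sutre. Reachability of communicating timed processes. In *FoSSaCS*, 2013. Theorem numbers refer to arXiv:1209.0571.
9. T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *JCSS*, 57(1):94–124, 1998.
10. T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In *HSCC*, 2000.
11. P. Krcál and W. Yi. Communicating timed automata: The more synchronous, the more difficult to verify. In *CAV*, LNCS 4144, pages 249–262, 2006.
12. S. La Torre, P. Madhusudan, and G. Parlato. Context-bounded analysis of concurrent queue systems. In *TACAS*, LNCS 4963, pages 299–314, 2008.
13. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. In *HSCC*, 2000.
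14. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. J. K. Pachl. Reachability problems for communicating finite state machines. Research Report CS-82-12, University of Waterloo, 1982.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

A run gives time maps by affine interpolation over its delays, and it clearly satisfies (C1)–(C3).

Conversely, fix accepting local runs with the given behaviors. Form a graph on their actions. It contains the order of each process, together with *cross edges* from each send to its receive and from each test to the send named in (C3). Real dates do not decrease along edges.

If the graph is acyclic, sort the actions by real date, breaking ties by a topological order. Every receive then finds its message at the head of the channel, and every test finds the channel empty. The time maps supply admissible delays, so we obtain a run.

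Suppose that the graph has a closed walk, and choose one with the fewest cross edges. It has at least one, and the channels it crosses form a tree. Let $y$ be a leaf of this tree, joined by channel $c$ to a process $x$. The walk contains a segment $e\to g\preceq g'\to e'$ of actions on $c$, where $e,e'$ belong to $x$, and $\preceq$ is the order of $y$.

Give rank $3k$ to the $k$-th send on $c$, rank $3k+1$ to the $k$-th receive, and rank $3k+2$ to a test after $k$ receives. Ranks increase strictly along cross edges and weakly along each process. So $e$ has smaller rank than $e'$, and therefore precedes it in $x$. Replacing the segment by this edge gives a closed walk with fewer cross edges, a contradiction. ∎

### A.2 Derivation of Theorem 1

In the model of [7], all processes are exact, and messages carry clocks that are initialized on sending and constrained on receiving. Theorem 1 of [7] concerns reachability of final locations with zero clocks and empty channels. It states that this problem is decidable on polyforests in which at most one channel per component has inequality constraints on message clocks. Time in [7] is rational. This is immaterial, since a warp can make finitely many dates rational.

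On each testable channel, let the sender send a fresh message $\#$ whenever it likes. Replace each emptiness test by the reception of $\#$ at age $0$.

If $\#$ is received at date $t$ after $k$ ordinary messages, then it was sent at date $t$, before the $(k+1)$-th ordinary send. So (C3) holds. Conversely, (C2) and (C3) place the date of a test between those of the $k$-th and $(k+1)$-th sends, so a send of $\#$ can be inserted there at that date. By Lemma 1, the two systems are equivalent. ∎

### A.3 Proof of the Regridding Lemma

Define $\mathcal B^J$ by adding to $\mathcal B$ two clocks $t,t'$ and a mode in $\{0,1\}$. Mode $0$ is the initial and the final mode.

- In mode $0$, the rules of $\mathcal B$ also require $t=0$.
- In mode $1$, they also require $t>0$, and they reset $t'$.
- A $\tau$-rule with guard $t=0$ leads from mode $0$ to mode $1$.
- A $\tau$-rule with guard $t\in J\wedge t'>0$ leads back, resetting $t$ and $t'$.

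Accepting runs of $\mathcal B^J$ correspond to accepting runs of $\mathcal B$ equipped with a $J$-grid. Mode $0$ holds the actions on grid points, and mode $1$ holds those strictly between grid points.

By the region construction [4], the untimed language $R$ of $\mathcal B^J$, with internal actions erased, is effectively regular. It is the set of slot words of behaviors of $\mathcal B$ for $J$-grids.

Let $\mathcal U$ be the one-location automaton without clocks that allows every non-internal action of $\mathcal B$. Take for $\mathcal B[J,J']$ the product of $\mathcal U^{J'}$ with a finite automaton for $R$, and make $\tau$ internal. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3

Let $D$ be the set of drifting processes, and let $K$ be a common denominator of the $\kappa_p$. Consider vectors $\pi=(T,(S_p)_{p\in D})$ and the following set of linear forms:
$$\Lambda=\{0,T\}\cup\{S_p,\ \kappa_pS_p,\ T-S_p,\ T-\kappa_pS_p\mid p\in D\}.$$
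Write $\pi\approx\pi'$ if $\alpha(\pi)-\beta(\pi)-z$ and $\alpha(\pi')-\beta(\pi')-z$ have the same sign for all $\alpha,\beta\in\Lambda$ and $z\in\frac1K\mathbb Z$.

Translating both vectors by one integer vector preserves $\approx$. On the unit cube, $\approx$ has finitely many classes, each defined by finitely many rational linear equations and inequalities. Compute a rational point in each class, and let $N$ be a common denominator of their coordinates. Then every $\pi$ is equivalent to a vector with coordinates in $\frac1N\mathbb Z$.

It remains to show that a run with durations $\pi$ yields a run with durations $\pi'=(T',(S'_p)_{p\in D})$ whenever $\pi\approx\pi'$.

*Extremal time maps.* For $p\in D$, put
$$e_p(s)=\begin{cases}\max\{s,\ T-\kappa_p(S_p-s)\}&\text{if $p$ is a source,}\\ \min\{\kappa_ps,\ T-(S_p-s)\}&\text{if $p$ is a sink.}\end{cases}$$
Since $S_p\le T\le\kappa_pS_p$, this is a time map. We have $e_p\le f_p$ for a source and $e_p\ge f_p$ for a sink. No channel at $p$ is testable, so we may assume $f_p=e_p$.

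The inequalities $0\le S_p\le T\le\kappa_pS_p$ transfer to $\pi'$. So the same formulas define time maps $e'_p$ for $\pi'$.

*Exact processes.* Since $\pi\approx\pi'$, the assignment $\alpha(\pi)+z\mapsto\alpha(\pi')+z$, for $\alpha\in\Lambda$ and $z\in\frac1K\mathbb Z$, is well defined and increasing. Its affine interpolation $\varphi$ is a warp that commutes with translation by $1/K$, and $\varphi(T)=T'$. Apply $\varphi$ to the behaviors of all exact processes.

*Drifting processes.* Let $G_p=\mathbb Z\cup(S_p+\mathbb Z)$. We claim that
$$e'_p(\varphi(g))=\varphi(e_p(g))\qquad\text{for all } g\in G_p\cap[0,S_p]. \tag{2}$$
Indeed, for an integer $k$, the value $e_p(g)$ is as follows.

| | $g=k$ | $g=S_p+k$ |
|---|---|---|
| source | $\max\{k,\ T-\kappa_pS_p+\kappa_pk\}$ | $\max\{S_p+k,\ T+\kappa_pk\}$ |
| sink | $\min\{\kappa_pk,\ T-S_p+k\}$ | $\min\{\kappa_pS_p+\kappa_pk,\ T+k\}$ |

Every term has the form $\alpha(\pi)+z$, and $\varphi$ commutes with $\max$ and $\min$. This proves (2).

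Let $p$ be a source. We choose a warp $\psi_p$ that agrees with $\varphi$ on $G_p$ and satisfies
$$e'_p(\psi_p(s))\le\varphi(e_p(s)) \tag{3}$$
at each of the finitely many action dates $s$ of $p$.

For $s\in G_p$, this follows from (2). Otherwise, let $g$ be the last point of $G_p$ before $s$. By (2), $e'_p(\varphi(g))<\varphi(e_p(s))$, so by continuity (3) holds once $\psi_p(s)$ is close enough to $\varphi(g)$. One warp achieves this for all action dates, because modulo $1$ each gap of $G_p$ contains only finitely many of them.

For a sink, use the next point of $G_p$ instead, and obtain the reverse of (3).

Apply $\psi_p$ to the behavior of $p$, whose duration becomes $S'_p$, and use the time map $e'_p$. An action that had real date $t$ now has date $\varphi(t)$ at an exact process, at most $\varphi(t)$ at a drifting source, and at least $\varphi(t)$ at a drifting sink. Hence (C1)–(C3) still hold. ∎

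### B.2 Two testable channels

Let $c_1,c_2$ be testable channels with exact ends in one component of a polyforest. For a process $x$ of this component, let $\eta_i(x)=1$ if $x$ remains connected to the receiver of $c_i$ when $c_i$ is deleted, and let $\eta_i(x)=0$ otherwise.

Every process of the component guesses a control path of $\mathcal M$. For each rule, it receives the name of the rule on all incoming channels and sends it on all outgoing ones. By (C1), all processes guess the same path. Let $v_i(k)\in\mathbb Z$ be the total effect of its first $k$ rules on counter $i$.

Each end $x$ of $c_1$ or $c_2$ uses a clock to handle the $k$-th rule exactly at date
$$t_x(k)=k+\eta_1(x)v_1(k)+\eta_2(x)v_2(k).$$
This is possible because $t_x(k)-t_x(k-1)\in\{0,1,2\}$ depends only on that rule. The other processes have no clocks. For a zero test of counter $i$, the receiver of $c_i$ tests emptiness just before receiving, at the same date.

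The $k$-th message on $c_i$ has delay $v_i(k)$. So (C2) and (C3) on $c_1,c_2$ say exactly that the path is valid. Conversely, for a valid path, let every process of the component follow the real timetable $t_x$. All other channels then have delay zero, and Lemma 1 applies. ∎

### B.3 Strict rate bounds

**Proposition 6.** *Consider the test-free topology $p\to q\to r$, with $p,r$ exact and $q$ drifting. Reachability remains undecidable if every positive delay must satisfy $d_q<d<\kappa_qd_q$.*

*Proof.* Choose an integer $L\ge4$ with $\kappa_q(L-2)\ge L+1$, and put $h=L-1$. Each of $p,r$ guesses a number in $(0,1)$. It ends by resetting all its clocks, at a date whose fractional part is that number. Acceptance with zero clocks forces the two guesses to have the same value $\sigma$.

Processes $p$ and $r$ follow the same timetable of beats, which $q$ relays. This fixes the real dates of the beats at $q$. Process $q$ is patient.

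For register values $y,z$ and a sign $\delta\in\{1,-1\}$, named in the beats, consider three rounds.

- Their local lengths at $q$ are $h+y$, $L+z-y$, $h-z$.
- Their real lengths are $L$, $L+\sigma$, $L-\sigma$ if $\delta=1$, and $L+\sigma$, $L-\sigma$, $L$ if $\delta=-1$.

All beats of $p$ and $r$ fall in $\mathbb N\cup(\mathbb N+\sigma)$, so one register suffices for this timetable. Each real length is smaller than $\kappa_q$ times the local length, by the choice of $L$. In the first and third rounds, the local length is always smaller than the real length. Hence the three rounds are feasible exactly when $z-y<\delta\sigma$. So $q$ can check such inequalities between its registers.

Following the idea of [10], $q$ guesses a value $o$ and keeps two registers $a_i,b_i$ per counter, initially equal to $o$. It maintains
$$a_i\le o+v_i\sigma\le b_i,$$
where $v_i\in\mathbb Z$ is the current value of counter $i$.

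To add $\delta$ to counter $i$, it guesses new values $a'_i,b'_i$ and checks $a'_i-a_i<\delta\sigma$ and $b_i-b'_i<-\delta\sigma$. This preserves the invariant. It then checks $o-a'_i<\sigma$, which forces the new value of $v_i$ to be non-negative. For a zero test, it checks $b_i-o<\sigma$, which forces $v_i=0$. Thus every run follows a valid path.

Conversely, given a valid path with $\ell$ rules, take $o=1/2$ and $\sigma<1/(2\ell+2)$. Satisfy each update inequality with slack $\sigma/(\ell+1)$. The accumulated error stays below $\sigma$, so the registers remain in $[0,1)$ and all checks succeed. ∎
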